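# A Short Regret Proof for Batch Bayesian Optimization with Distance Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The UCB-DE algorithm of Nguyen, Gupta, Rana, Li and Venkatesh starts each batch with an upper confidence bound point and completes it with farthest points. Their main theorem bounds the cumulative batch regret by $\sqrt{(T/B)\,C\beta_T\gamma_{TB}}$ and asserts that the average regret vanishes. We give a short, self-contained proof of both claims, with $C/2$ in place of $C$. It charges the regret of each round to $B$ selected points and charges no point more than twice. No estimate of the growth of the information gain is needed. The original statement leaves some conventions implicit. We make them explicit and show by counterexample that three alternative readings are false.

## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an unknown function by fitting a Gaussian process (GP) to the evaluations made so far. When $B$ evaluations can run at once, an algorithm must choose all $B$ locations before seeing any of their values.

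Nguyen et al. [6] proposed an inexpensive way to do so. Their algorithm, UCB-DE, takes one point from the upper confidence bound (UCB) rule. It obtains the others by distance exploration (DE), which repeatedly adds the point farthest from those already chosen. Our subject is its regret guarantee, Theorem 4 of [6].

**Related work.** Srinivas et al. [8] bounded the regret of sequential UCB by predictive variances, and these variances by the information gain. We use both ideas. The closest proof to ours is the analysis of UCB with pure exploration (UCB-PE) by Contal et al. [1], which Kathuria et al. [3] connected to determinantal point processes. From [1] we take the definition of batch regret and the idea of comparing a UCB point with the exploration points of the preceding batch. Bounding a GP variance through the nearest observation is due to Williams and Vivarelli [10]; see also [5].

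More recently, Kim et al. [4] analyzed farthest-point exploration through the fill distance, and Takeno and Iwazaki [9] improved the dependence on batch size for batched Thompson sampling. These works treat other notions of regret, for functions in a reproducing kernel Hilbert space. A later paper on UCB-DE [7] presents the algorithm without the regret analysis. The proofs of [6] are in a supplement that was not available to us. We therefore compare our proof with the route described in the main text of [6] and with the proof in [1].

**Contribution.** We prove the theorem from two Gaussian tail estimates and a double count. The argument covers every batch size, dimension and noise level, and halves the constant. It also handles the first batch, which the comparison with a preceding batch cannot reach. Separately, we show that the inequality fails if noisy evaluations are paired with a noise-free gain, if initial data are not credited in the first round, or if regret is averaged over the batch.

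## 2 Regret of Distance Exploration

We fix the setting, relate distance to variance, and state the regret bound. All proofs are in the supplement below. Its Part A is the entire proof of the main theorem.

### 2.1 Setting and algorithm

Let $\mathcal X\subset\mathbb R^d$ be finite. Let $f$ be a centered GP on $\mathcal X$ with kernel $k(x,x')=\exp(-\|x-x'\|^2/\ell^2)$ and maximizer $x^*$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\eta^2)$ noise, where $\eta\ge0$. Algorithm 1 and Lemma 1 of [6] are written for exact evaluations, $\eta=0$.

The initial data $\mathcal D_0$ are taken at fixed locations in $\mathcal X$ and may be empty. We write $\mathcal D_t$ for the data after round $t$, and also for their locations. The posterior given $\mathcal D_t$ is Gaussian, with mean $\mu_t$ and variance $\sigma_t^2$. For $\delta\in(0,1)$, put
$$\beta_t=2\log\frac{|\mathcal X|\pi^2t^2}{6\delta}.$$

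> **Algorithm 1** UCB-DE [6], with ties broken by any fixed rule.
>
> For $t=1,2,\dots$:
> 1. Choose $x_{t,1}$ to maximize $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$.
> 2. For $b=2,\dots,B$, choose $x_{t,b}\in\mathcal X$ farthest from $\mathcal D_{t-1}\cup\{x_{t,1},\dots,x_{t,b-1}\}$.
> 3. Evaluate the $B$ points and append the results to form $\mathcal D_t$.

As in [1], a round is scored by its best point. Initial locations, if there are any, count as part of round one:
$$r_1=f(x^*)-\max_{a\in\mathcal D_1}f(a),\qquad r_t=f(x^*)-\max_b f(x_{t,b})\quad(t\ge2),\qquad R_T^B=\sum_{t=1}^Tr_t.$$

### 2.2 Nearest-observation variance

The DE variance of [6] is the predictive variance at $x$ given only one observation, at the nearest location in a set $A$:
$$v(x\mid A)=1-\frac{\max_{a\in A}k(x,a)^2}{1+\eta^2},\qquad v(x\mid\emptyset)=1.$$
It lies in $[0,1]$ and is an increasing function of the distance from $x$ to $A$. At $\eta=0$ it is the expression $\sigma^2_{\rm DE}$ printed in [6]. Its value at the moment when $x_{t,b}$ is selected is
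$$v_{t,b}=v\big(x_{t,b}\mid\mathcal D_{t-1}\cup\{x_{t,1},\dots,x_{t,b-1}\}\big).$$

**Lemma 1.** *For every $x\in\mathcal X$:*

1. *$\sigma_t^2(x)\le v(x\mid\mathcal D_t)$ for $t\ge0$;*
2. *$\sigma_t^2(x)\le\eta^2/n$ if $\mathcal D_t$ contains $n\ge1$ evaluations at $x$;*
3. *$v(x\mid\mathcal D_t)\le v_{t,b}$ for $t\ge1$ and $2\le b\le B$.*

The main text of [6] gives no formula for the maximum information gain of DE. We use the usual sum formula for information gain [8, Lemma 5.3] with the DE variance:
$$\gamma_N=\max_{x_1,\dots,x_N\in\mathcal X}\ \frac12\sum_{i=1}^N\log\Big(1+\sigma^{-2}\,v\big(x_i\mid\mathcal D_0\cup\{x_1,\dots,x_{i-1}\}\big)\Big).$$
Here $\sigma>0$ is arbitrary; in the noisy model one takes $\sigma=\eta$. The proof of the main theorem uses only
$$2\gamma_{TB}\ge\sum_{t=1}^T\sum_{b=1}^B\log(1+\sigma^{-2}v_{t,b}).\tag{1}$$
It therefore applies equally if the gain is computed along the algorithm's own sequence, or without $\mathcal D_0$.

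### 2.3 Convergence analysis

All the probability in the argument is contained in one lemma.

**Lemma 2.** *With probability at least $1-\delta$,*
$$r_t^2\le4\beta_t\,\sigma_{t-1}^2(x_{t,1})\quad\text{for all }t\ge1,\qquad\text{and}\qquad r_1^2\le4\beta_1\,v(x^*\mid\mathcal D_1).$$

**Theorem 3** (Theorem 4 of [6], with half the constant)**.** *Let $B\ge1$ and $C=32/\log(1+\sigma^{-2})$. With probability at least $1-\delta$, UCB-DE satisfies*
$$R_T^B\le\sqrt{\frac TB\,\frac C2\,\beta_T\,\gamma_{TB}}\quad\text{for all }T\ge1,\qquad\text{and}\qquad\lim_{T\to\infty}\frac{R_T^B}T=0.$$

If initial locations are not credited to round one, the same proof gives the bound with an extra term $2\sqrt{\beta_1}$, and the limit is unchanged.

Theorem 3 does not depend on how fast $\gamma_N$ grows. For completeness, we also recover the rate stated in Lemma 3 of [6], with an explicit constant.

**Lemma 4.** *If $\eta=0$ and $\mathcal X\subset[0,1]^d$, then*
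$$\gamma_N\le\frac1{2\sigma^2}\Big(1+\frac{8d}{\ell^2}\sum_{j=2}^Nj^{-2/d}\Big).$$

When $\eta>0$, one observation cannot remove all uncertainty, so $\gamma_N$ grows linearly. The inequality in Theorem 3 is then weak, but the limit still holds. Section 3 shows that the gain of Lemma 4 cannot be used in the noisy case.

### 2.4 Connection to the analysis of UCB-PE

Our proof keeps the central comparison of [1] and needs less around it. The analysis of UCB-PE shows that the next UCB point lies in a relevant region, follows the posterior variance through each batch, and identifies a sum of logarithms with a mutual information. For DE, the comparison reduces to the fact that adding points decreases distances. The route in [6] passes through a product over each batch and uses a growth estimate for the gain to obtain the limit. We obtain the limit by counting repeated visits.

One step has to be added. The averaging inequality of [1, Lemma 3, arXiv version] would, at $T=1$, bound the standard deviation of the first point by the average over its batch. Without initial data this fails for our kernel when $B\ge2$, since the first deviation is $1$ and the others are smaller. The second inequality of Lemma 2 covers that round directly: some evaluated point is close to $x^*$.

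## 3 Counterexamples

One family of domains explains the conventions of Section 2. It consists of two isolated points and a cluster that absorbs the exploration budget:
$$\mathcal X_B=\{0,1\}\cup Z_B,\qquad Z_B=\Big\{\frac12+\frac j{2B^2}:\ j=0,\dots,2B-1\Big\}.$$

**Theorem 5.** *Fix $\ell,\sigma>0$. There is $p>0$ such that, for each fixed $\delta\in(0,1)$, each of the following events has probability at least $p-o(1)$ on $\mathcal X_B$ as $B\to\infty$.*

- *(a) With $\eta=\sigma$ and no initial data, $r_2\ge1$.*
- *(b) With $\eta=0$ and initial locations $\{0,1\}$, every point of the first batch has regret at least $1$.*
- *(c) With $\eta=0$ and no initial data, at least $B-2$ points of the first batch have regret at least $1$.*

On these domains $\beta_2=O(\log B)$. For $T\le2$, the expression $\sqrt{(T/B)C\beta_T\gamma_{TB}}$ therefore tends to zero for any notion of gain that is $o(B/\log B)$. This includes the noise-free DE gain, which is bounded for $d=1$ by Lemma 4. It also includes the usual maximum information gain of the squared exponential kernel, which is $O((\log N)^2)$ for $N$ points in $[0,1]$ by [8, Theorem 5].

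Now take $\delta<p$. By (a), neither of these gains gives a valid bound under noise. By (b), initial locations must be credited or paid for by an extra term. By (c), the best point of a batch cannot be replaced by the batch average or sum. No larger constant $C$ repairs these readings.

## Supplement

### A Proof of the main theorem

**Proof of Lemma 1.** Let $K$ be the kernel matrix of the observed locations and $k_x$ their vector of covariances with $x$. The Gaussian posterior variance is the least-squares error
$$\sigma_t^2(x)=\min_w\big\{1-2w^\top k_x+w^\top(K+\eta^2I)w\big\}.$$
For part 1, put weight $k(x,a)/(1+\eta^2)$ on one observation at a nearest location $a$, and zero elsewhere. (With no data, both sides equal $1$.) For part 2, put weight $1/n$ on each observation at $x$.

For part 3, let $A\subseteq\mathcal D_t$ be the locations present when $x_{t,b}$ was chosen. Then $\operatorname{dist}(x,\mathcal D_t)\le\operatorname{dist}(x,A)\le\operatorname{dist}(x_{t,b},A)$. ∎

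**Proof of Lemma 2.** A Gaussian variable exceeds its mean by more than $c\ge0$ standard deviations with probability at most $\frac12e^{-c^2/2}$. We apply this twice.

First condition on $\mathcal D_{t-1}$, which fixes $z=x_{t,1}$. For each $x$, the UCB rule bounds the mean of $f(x)-f(z)$ by $\sqrt{\beta_t}\,(\sigma_{t-1}(z)-\sigma_{t-1}(x))$. Its standard deviation is at most $\sigma_{t-1}(z)+\sigma_{t-1}(x)$. Hence
$$f(x)-f(x_{t,1})\le2\sqrt{\beta_t}\,\sigma_{t-1}(x_{t,1})\quad\text{for all }x\text{ and }t,$$
except with probability at most $\sum_t\frac12|\mathcal X|e^{-\beta_t/2}=\delta/2$.

Next, under the prior, $f(x)-f(a)$ has mean $0$ and variance $2(1-k(x,a))$. Taking $c=\sqrt{2\beta_1}$ gives
$$f(x)-f(a)\le2\sqrt{\beta_1(1-k(x,a))}\quad\text{for all }x,a\in\mathcal X,$$
except with probability at most $\frac12|\mathcal X|^2e^{-\beta_1}=\frac12(6\delta/\pi^2)^2<\delta/2$.

Set $x=x^*$ in both displays. In the second, let $a$ be a nearest location in $\mathcal D_1$, so that $1-k(x^*,a)\le v(x^*\mid\mathcal D_1)$. ∎

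**Proof of Theorem 3.** Work on the event of Lemma 2. Let $t\le T$ and $t'=\max(t-1,1)$. Lemma 2 and Lemma 1(1) give
$$r_t^2\le4\beta_T\,v_{t,1}\qquad\text{and}\qquad r_t^2\le4\beta_T\max_xv(x\mid\mathcal D_{t'}).$$
In the second inequality, use $x=x_{t,1}$ if $t\ge2$ and $x=x^*$ if $t=1$. By Lemma 1(3), the maximum is at most each of $v_{t',2},\dots,v_{t',B}$. Adding these $B$ bounds,
$$B\,r_t^2\le4\beta_T\,(v_{t,1}+v_{t',2}+\dots+v_{t',B}).$$
When we sum over $t\le T$, each $v_{t,b}$ appears at most twice. Concavity gives $v\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}v)$ for $v\in[0,1]$. By Cauchy–Schwarz and (1),
$$(R_T^B)^2\le T\sum_{t=1}^Tr_t^2\le\frac{8T\beta_T}B\sum_{t=1}^T\sum_{b=1}^Bv_{t,b}\le\frac TB\cdot\frac{16}{\log(1+\sigma^{-2})}\,\beta_T\gamma_{TB}.$$

For the limit, a point has posterior variance at most $1$ when UCB first selects it. After $n$ earlier UCB selections, its variance is at most $\eta^2/n$ by Lemma 1(2). Grouping the rounds by their UCB point,
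$$\Big(\frac{R_T^B}T\Big)^2\le\frac{4\beta_T}T\sum_{t=1}^T\sigma_{t-1}^2(x_{t,1})\le\frac{4\beta_T|\mathcal X|\big(1+\eta^2(1+\log T)\big)}T\longrightarrow0.\qquad∎$$

### B Proof of Lemma 4

This is a standard packing argument, of the kind used for farthest-point selection [2]. Let $\rho_i$ be the distance from $x_i$ to $\{x_1,\dots,x_{i-1}\}$, with $\rho_1=\infty$. Sort these numbers as $\rho_{(1)}\ge\dots\ge\rho_{(N)}$. The $j$ points with the largest values are pairwise at distance at least $\rho_{(j)}$.

For $j\ge2$, the integer $m=\lceil j^{1/d}\rceil-1$ satisfies $j^{1/d}/2\le m<j^{1/d}$. Divide $[0,1]^d$ into $m^d<j$ equal cubes. Two of the $j$ points share a cube, so $\rho_{(j)}^2\le d/m^2\le4d\,j^{-2/d}$.

When $\eta=0$, the DE variance of $x_i$ is at most $\min(1,2\rho_i^2/\ell^2)$. Summing and using $\log(1+u)\le u$ proves the lemma. ∎

### C Proof of Theorem 5

Assume $B\ge4$.

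*The function.* For $z\in Z_B$, the variance of $f(z)-f(\frac12)$ is at most $2/(\ell^2B^2)$. By Chebyshev's inequality and a union bound, the event
$$H=\Big\{\max_{z\in Z_B}|f(z)-f(\tfrac12)|\le1\Big\}$$
has probability $1-O(1/B)$. For $i\in\{0,1\}$, let
$$E_i=\big\{f(i)\ge2+\max\big(f(1-i),f(\tfrac12)\big)\big\}.$$
On $E_i\cap H$, every point other than $i$ has regret at least $1$.

Let $G=(f(\frac12),\,f(0)+\varepsilon_0,\,f(1)+\varepsilon_1)$, with independent $\mathcal N(0,\sigma^2)$ noises. The kernel is strictly positive definite, so the conditional law of $(f(0),f(1))$ given $G$ is a nondegenerate Gaussian. Therefore
$$p=\mathbb E\min_{i\in\{0,1\}}\Pr(E_i\mid G)$$
is positive. It depends only on $\ell$ and $\sigma$, and $\Pr(E_0)\ge p$.

*The selections.* The groups $\{0\}$, $\{1\}$ and $Z_B$ have diameters below $1/4$ and are more than $1/4$ apart. Thus DE enters an unvisited group whenever there is one. Once $0$ and $1$ are present, DE selects from $Z_B$ as long as $Z_B$ has an unselected point. This remains the case throughout the first two rounds.

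Without initial data, the first batch is therefore a nonrandom list containing $0$ once, $1$ once, and $B-2$ points of $Z_B$. In the second batch, only $x_{2,1}$ can lie outside $Z_B$.

*Part (c).* On $E_0\cap H$, the $B-2$ cluster points all have regret at least $1$.

*Part (b).* The first-round UCB scores of $0$ and $1$ are $f(0)$ and $f(1)$. The score of $\frac12$ is $\mu_0(\frac12)+\sqrt{\beta_1}\,\sigma_0(\frac12)$. Neither the positive number $\sigma_0(\frac12)$ nor the law of $(f(0),f(1),\mu_0(\frac12))$ depends on $B$, while $\beta_1\to\infty$. So with probability $1-o(1)$ the UCB point, and hence the whole batch, lies in $Z_B$. Intersect this event with $E_0\cap H$.

*Part (a).* The point $x_{2,1}$ is a fixed function of the first-round observations. Modify those observations by replacing $f(z)$ with $f(\frac12)$ at each of the $B-2$ cluster points.

Given $f$, the original and modified observation vectors are Gaussian with covariance $\sigma^2I$. Their means differ by a vector $\Delta$ with $\mathbb E\|\Delta\|^2\le2/(\ell^2B)$. By Pinsker's inequality, the two joint laws of $f$ and the observations differ in total variation by at most $\mathbb E\|\Delta\|/(2\sigma)=o(1)$.

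The modified observations are determined by $G$ and the cluster noises, which are independent of $(f,G)$. Condition on $G$ and these noises. The point $x_{2,1}$ computed from the modified observations is then fixed, and it differs from some $i\in\{0,1\}$. For this $i$, the conditional probability of $E_i$ is at least $\min_j\Pr(E_j\mid G)$.

Averaging and returning to the original law, with probability at least $p-o(1)$ there is an $i$ such that $E_i\cap H$ holds and $x_{2,1}\ne i$. The second batch then misses $i$, so $r_2\ge1$. ∎
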